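# A Short Convergence Proof for Consensus-Based Bundle Adjustment under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Eriksson, Bastian, Chin and Isaksson for distributed bundle adjustment. The theorem is false as printed: with geometrically increasing proximal weights, the algorithm can converge to a non-stationary point of a problem that has exactly one local minimizer. We give a short proof of a corrected statement. It covers bounded runs with depths bounded below, quadratic growth of the error in the cameras, and large weights whose reciprocals have infinite sum and vanishing increments. If the problem has a local minimizer and no other stationary point, every such run converges to it. The proof rests on one comparison inside the proximal subproblem and uses no augmented Lagrangian or envelope. Three counterexamples account for the changes to the hypotheses. In particular, the two conditions on the reciprocal weights cannot be weakened.

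## 1. Introduction

Bundle adjustment fits cameras and 3D points to image measurements by minimizing the reprojection error. For reconstructions too large for one machine, Eriksson et al. [6] proposed dividing the cameras into blocks, giving each block a copy of the points it sees, and reconciling the copies by Douglas-Rachford splitting. Their Theorem 4.1 assumes that local minimizers exist and are unique, and that the depths of the iterates have a positive lower bound. It asserts that if the proximal weights eventually exceed a threshold, then the algorithm converges and its limit points are local minimizers. Related algorithms are analysed in [12, 16].

The closest general results use a merit function that depends on the weight. Hong, Luo and Razaviyayn [7] bound the multiplier increments, derive descent of an augmented Lagrangian from strong convexity of the subproblems, and then bound that Lagrangian from below. Li and Pong [8] introduce a Douglas-Rachford merit function. Themelis and Patrinos [15] give the simplest treatment we know, through the Douglas-Rachford envelope and the regularity of the proximal map. These papers allow a more general second term than we do, and [15] obtains sharp thresholds. They need a globally Lipschitz gradient, a penalty on every variable and an eventually constant weight. The algorithm of [6] provides none of these.

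Varying weights have also been studied. Liang, Fadili and Peyré [9] treat summable perturbations of a fixed stepsize in convex problems. Atenas, Bauschke, Dao and Tam [1] compensate for the dependence of the fixed points on the stepsize. Atenas and Solodov [2] prove accumulation at stationary points for bounded splitting iterates with vanishing stepsizes and locally Lipschitz, Clarke regular terms.

We do not prove the theorem of [6] as printed, because Section 5.1 disproves it. (We have not examined its supplementary proof; the counterexample concerns the statement.) We recover its conclusion after four changes:

- The iterates are assumed bounded, as they are in any convergent run.
- Uniqueness is required of stationary points, not only of local minimizers.
- The weights satisfy two further conditions, both of which are necessary.
- The error grows quadratically in the cameras. This replaces the strong convexity that [6, Section 3] assumes when defining its partial proximity operator but does not repeat in its theorem.

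The simplification comes from comparing each iterate with the point that has the *old* cameras, the *old* average of the copies, and the *new* disagreement between them. The disagreement then cancels from the penalty, leaving a descent inequality for the reprojection error itself. Our merit function is this error plus a fixed multiple of the squared disagreement. It is visibly nonnegative and does not involve the weight. No multipliers, convexity of the subproblems or elimination of the cameras are needed.

The other ingredients are known. Separating average from disagreement is standard in distributed optimization [11], and its form for splitting on a subspace goes back to Spingarn [14]. Lemma 4.2 is the usual stability estimate under quadratic growth [4], and (9) is the counterpart of the multiplier bound in [7]. The level-crossing arguments for varying weights follow those for gradient methods with errors [3, 5].

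Sections 2 and 3 describe the problem and the splitting. Section 4 states and proves the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Cameras and Bundle Adjustment

Let $P_i\in\mathbb R^{3\times4}$ be a camera and $X_j\in\mathbb R^3$ a point, and write $P_i\left[\begin{smallmatrix}X_j\\1\end{smallmatrix}\right]=(y_1,y_2,y_3)^T$. The *depth* is $y_3$ and the projection is $\pi(P_i,X_j)=(y_1,y_2)/y_3$. Given measurements $u_{ij}$ for the observed pairs $(i,j)\in\mathcal O$, the problem is

$$\min_{P\in\mathcal C,\;X\in\mathbb R^{3\times n}}\ F(P,X)=\sum_{(i,j)\in\mathcal O}\|u_{ij}-\pi(P_i,X_j)\|^2. \tag{1}$$

Every point is observed at least once, and the error is taken to be $+\infty$ if an observed depth is not positive. Here $\mathcal C=\mathcal Q_1\times\dots\times\mathcal Q_m$, with each $\mathcal Q_i\subseteq\mathbb R^{3\times4}$ closed. All norms are Euclidean.

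A feasible point is *stationary* if the derivative of $F$ is nonnegative in every direction tangent to the feasible set. Local minimizers are stationary. So is any point at which $\nabla_XF=0$ and $P$ minimizes $F(\cdot,X)$ over $\mathcal C$.

In [6] all the $\mathcal Q_i$ equal one set $\mathcal Q$. For the usual camera models, minimizers are then unique at best up to *gauge*, that is, up to changes of coordinates that preserve $F$ and the feasible set. We cover this case. Allowing different $\mathcal Q_i$ also lets one fix the gauge.

## 3. Proximal Splitting on a Subspace

Partition the cameras into blocks, and let $k(i)$ be the block of camera $i$. Block $k$ holds a copy $x_j^k$ of each point it observes. (Copies of unobserved points never change in [6], so we omit them.) On the space $H$ of all copies, define

$$f(P,x)=\sum_{(i,j)\in\mathcal O}\|u_{ij}-\pi(P_i,x_j^{k(i)})\|^2,$$

with the same convention on depths.

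Let $V\subseteq H$ be the subspace on which the copies of each point agree. We identify $V$ with $\mathbb R^{3\times n}$, so that $f=F$ on $\mathcal C\times V$. The functions $f_1$ and $f_2$ of [6] are $f$ and the indicator of $V$. The proximity operator of this indicator is the orthogonal projection $A$ onto $V$, which averages the copies of each point. We put $B=I-A$.

## 4. Distributed Bundle Adjustment

In this notation the method of [6] reads as follows.

> **Algorithm 1.** Given $z^0\in H$ and weights $\rho^{(t)}>0$, put $\gamma_t=1/\rho^{(t-1)}$. For $t=1,2,\dots$ compute
> $$(P^t,x^t)\in\operatorname*{arg\,min}_{P\in\mathcal C,\;x\in H}\ f(P,x)+\frac1{2\gamma_t}\|x-z^{t-1}\|^2, \tag{2}$$
> $$z^t=z^{t-1}-x^t+A(2x^t-z^{t-1}). \tag{3}$$
> The output $X^t$ takes, for each point, any one of its copies in $x^t$.

A *run* is any sequence satisfying (2) and (3).

### 4.1. Convergence Analysis

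Hypothesis (H1) below contains the weight and depth bounds of [6]. Since the output may use any copy of a point, we apply the depth bound to the copy in the camera's own block.

**Theorem 4.1 (Convergence).** *Let $d_{\min},R,\mu>0$. There is a $\rho_{\min}>0$, depending only on these numbers, the problem and the partition, with the following property. Consider a run such that, for all sufficiently large $t$,*

- **(H1)** *$\rho^{(t)}>\rho_{\min}$, and all depths in $f(P^t,x^t)$ are at least $d_{\min}$;*
- **(H2)** *$\|(P^t,x^t)\|\le R$;*
- **(H3)** *$f(P,x^t)\ge f(P^t,x^t)+\frac\mu2\|P-P^t\|^2$ for all $P\in\mathcal C$ with $\|P\|\le R$;*

*and whose weights satisfy*

- **(H4)** *$\sum_t\gamma_t=\infty$ and $\gamma_t-\gamma_{t-1}\to0$.*

*Then the following hold.*

*(i) Suppose that the weights are eventually constant, or that the set of values of $F$ at stationary points contains no interval. Then $Bx^t\to0$, successive differences of $(P^t,x^t)$ tend to zero, $F(P^t,X^t)$ converges, and every limit point of $(P^t,X^t)$ is stationary.*

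*(ii) If (1) has a local minimizer and no other stationary point up to gauge, then the conclusions of (i) hold and every limit point is a local minimizer. If there is no other stationary point at all, then $(P^t,X^t)$ converges to that minimizer.*

Since $P^t$ minimizes $f(\cdot,x^t)$, (H3) holds if $\mathcal C$ is convex and $f$ is $\mu$-strongly convex in the cameras. Unlike strong convexity, (H3) also makes sense for calibrated cameras.

The condition on stationary values in (i) is automatic when each $\mathcal Q_i$ is a finite union of $C^\infty$ manifolds. The feasible set is then also such a union, and a stationary point is critical for $F$ on any of these manifolds containing it. By Sard's theorem [13], the critical values of a $C^\infty$ function on a manifold have measure zero. The proof below does not use this remark.

### 4.2. Proof of Convergence

**Constants.** Let $K\subset\mathcal C\times H$ be the compact set on which the norm is at most $R$ and all observed depths are at least $d_{\min}$. Choose $r>0$ so that these depths stay positive on the closed $r$-neighbourhood $K_r$ of $K$ in the ambient Euclidean space. Since $f$ is smooth near the compact set $K_r$, there are $G,L>0$ such that $\|\nabla f\|\le G$ and $\nabla f$ is $L$-Lipschitz on $K_r$. Integrating $\nabla f$ along two parallel segments gives

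$$\big|[f(y+h)-f(y)]-[f(y'+h)-f(y')]\big|\le L\|h\|\,\|y-y'\| \tag{4}$$

whenever $[y,y+h]$ and $[y',y'+h]$ lie in $K_r$. Set

$$M=L(1+L/\mu),\qquad \rho_{\min}=\max\{4M,\;5G/r\}.$$

From now on all indices are sufficiently large.

**Average and disagreement.** Write $v^t=Ax^t$, $e^t=Bx^t$ and $g^t=\nabla_xf(P^t,x^t)$. Optimality in (2) gives $x^t=z^{t-1}-\gamma_tg^t$, so (3) becomes $z^t=v^t+\gamma_tBg^t$. Hence

$$v^t=v^{t-1}-\gamma_tAg^t,\qquad e^t=B(\gamma_{t-1}g^{t-1}-\gamma_tg^t). \tag{5}$$

We abbreviate

$$p_t=\|Ag^t\|,\qquad a_t=\|v^t-v^{t-1}\|=\gamma_tp_t,\qquad b_t=\|e^t\|,$$
$$\Delta_t=\|x^t-x^{t-1}\|,\qquad \delta_t=G|\gamma_t-\gamma_{t-1}|,\qquad F_t=F(P^t,v^t).$$

By (5), $a_t\le r/5$ and $b_t\le2r/5$. Thus $\Delta_t\le a_t+b_t+b_{t-1}\le r$.

**Lemma 4.2.** *Under (H1)–(H3), if $\|x^t-x^s\|\le r$, then*

$$\|g^t-g^s\|\le L\big(\|P^t-P^s\|+\|x^t-x^s\|\big)\le M\|x^t-x^s\|. \tag{6}$$

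*Proof.* Add (H3) at $t$ with $P=P^s$ to (H3) at $s$ with $P=P^t$. Then apply (4), noting that each segment has length at most $r$ and an endpoint in $K$:

$$\begin{aligned}\mu\|P^t-P^s\|^2&\le[f(P^s,x^t)-f(P^s,x^s)]-[f(P^t,x^t)-f(P^t,x^s)]\\&\le L\|x^t-x^s\|\,\|P^t-P^s\|.\end{aligned}$$

So $\|P^t-P^s\|\le(L/\mu)\|x^t-x^s\|$, and (6) follows. ∎

**Lemma 4.3.** *Under (H1)–(H3), the nonnegative quantity $E_t=F_t+2Mb_t^2$ satisfies*

$$E_t-E_{t-1}\le-\tfrac14\gamma_tp_t^2-\tfrac14M\Delta_t^2+13M\delta_t^2. \tag{7}$$

*Proof.* In (2), compare the minimizer $(P^t,v^t+e^t)$ with $(P^{t-1},v^{t-1}+e^t)$. The parts of the two penalties orthogonal to $V$ are equal, and $Az^{t-1}=v^{t-1}$. Therefore

$$f(P^t,v^t+e^t)+\frac{a_t^2}{2\gamma_t}\le f(P^{t-1},v^{t-1}+e^t).$$

Remove the common shift $e^t$ using (4), with $y=(P^{t-1},v^{t-1})$, $y'=(P^t,v^t)$ and $h=(0,e^t)$. Both segments lie within $b_t+b_{t-1}\le r$ of $K$. Since $a_t\le\Delta_t$, (6) gives $L\|y-y'\|\le M\Delta_t$, and so

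$$F_t-F_{t-1}\le-\frac{a_t^2}{2\gamma_t}+Mb_t\Delta_t. \tag{8}$$

Next, (5) and (6) give

$$b_t\le\gamma_t\|g^t-g^{t-1}\|+\delta_t\le\tfrac14\Delta_t+\delta_t. \tag{9}$$

By orthogonality, $\Delta_t^2\le a_t^2+2b_t^2+2b_{t-1}^2$. Use this to eliminate $b_{t-1}$, and then apply (9):

$$\begin{aligned}E_t-E_{t-1}&\le-\Big(\frac1{2\gamma_t}-M\Big)a_t^2+M\big(b_t\Delta_t+4b_t^2-\Delta_t^2\big)\\&\le-\frac{a_t^2}{4\gamma_t}+M\big(-\tfrac12\Delta_t^2+3\Delta_t\delta_t+4\delta_t^2\big).\end{aligned}$$

Finally, $3\Delta_t\delta_t\le\frac14\Delta_t^2+9\delta_t^2$. ∎

*Proof of Theorem 4.1.* We first record how stationary points arise.

**(∗)** *If $p_t\to0$ and $b_t\to0$ along a subsequence, then every limit point $(P,x)$ of $(P^t,x^t)$ along that subsequence is stationary.*

Indeed, $x\in V$ and $A\nabla_xf(P,x)=0$, so $\nabla_XF(P,x)=0$. Also, for each $P'\in\mathcal C$ with $f(P',x)<\infty$, the inequality $f(P^t,x^t)\le f(P',x^t)$ passes to the limit. Thus $P$ minimizes $F(\cdot,x)$.

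For (i) it suffices to show that

$$E_t\text{ converges},\qquad\Delta_t\to0,\qquad p_t\to0. \tag{10}$$

Then $b_t\to0$ by (9), so $X^t-x^t\to0$ and $F(P^t,X^t)-E_t\to0$. The cameras satisfy $P^t-P^{t-1}\to0$ by (6), and limit points are stationary by (∗).

Part (ii) follows from (i). Its hypothesis leaves only one stationary value and makes every stationary point a local minimizer. Moreover, a bounded sequence with only one limit point converges.

**Constant weights.** Here $\delta_t=0$ and $E_t\ge0$, so summing (7) proves (10).

**Varying weights.** We have $\delta_t^2\le G\delta_t(\gamma_{t-1}+\gamma_t)$. By (7), the bounded sequence $W_t=E_t+13MG\gamma_t\delta_{t+1}=E_t+o(1)$ therefore satisfies

$$4(W_{t-1}-W_t)\ge\gamma_t(p_t^2-\varepsilon_t)+M\Delta_t^2,\qquad\varepsilon_t=52MG(\delta_t+\delta_{t+1})\to0. \tag{11}$$

Suppose that $\liminf W_t<\alpha<\limsup W_t$. Then $W_{t-1}\le\alpha<W_t$ for infinitely many $t$. Along these indices, (11) forces $p_t\to0$, $\Delta_t\to0$ and $W_t\to\alpha$. Hence $b_t\to0$ and $F_t\to\alpha$ along them, and $\alpha$ is a stationary value by (∗) and compactness. This cannot hold for a whole interval of $\alpha$. So $W_t$ and $E_t$ converge, and (11) gives $\Delta_t\to0$. By (9), $b_t\to0$.

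It remains to show that $p_t\to0$. Fix $\kappa>0$. For large $t$ with $p_t>\kappa$, (11) gives

$$8(W_{t-1}-W_t)\ge\gamma_tp_t^2\ge\kappa a_t\ge\kappa^2\gamma_t. \tag{12}$$

Since $\sum\gamma_t=\infty$, infinitely many indices $s$ must have $p_s\le\kappa$. Let $s=s(t)$ be the last such index with $s\le t$, so that $s(t)\to\infty$. Summing (12) from $s+1$ to $t$ yields

$$\|x^t-x^s\|\le\frac8\kappa(W_s-W_t)+b_s+b_t\to0.$$

By (6), $\limsup p_t\le\kappa$. As $\kappa$ was arbitrary, (10) holds. ∎

### 4.3. Choice of Weights

For nondecreasing weights the second condition in (H4) is automatic. Constant and linearly growing weights thus satisfy (H4). The geometric schedule used in [6] does not, but it does once it is capped, and the cap should exceed $\rho_{\min}$.

If instead $\sum\gamma_t<\infty$, a run satisfying (H1)–(H3) still converges. Indeed, (5) gives $a_t\le G\gamma_t$ and $b_t\to0$, and (6) then shows that the cameras converge. However, after time $T$ the average can travel at most $G\sum_{t>T}\gamma_t$, however far away the nearest stationary point is.

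## 5. Counterexamples

Each example has a single point $X=(\xi,\eta,\zeta)$. As in [6], all copies start at the same initial estimate. The first example uses one camera set $\mathcal Q$ and refutes the printed theorem in its own setting. The other two hold some or all of the cameras fixed.

### 5.1. The Weights

Take two cameras, one per block, from the segment of affine cameras

$$\mathcal Q=\left\{\begin{bmatrix}1&0&s&0\\0&1&0&s\\0&0&0&1\end{bmatrix}:\ -1\le s\le1\right\},$$

with measurements $(0,2)$ and $(0,-2)$. All depths equal 1, and

$$F=(\xi+s_1\zeta)^2+(\xi+s_2\zeta)^2+(\eta+s_1-2)^2+(\eta+s_2+2)^2.$$

The function $f$ is strongly convex in the cameras, and (H3) holds with $\mu=1$.

Stationarity in $(\xi,\zeta)$ makes the first two terms vanish, and stationarity in $\eta$ gives $\eta=-(s_1+s_2)/2$. Then $\partial F/\partial s_1<0<\partial F/\partial s_2$, which forces $(s_1,s_2)=(1,-1)$ and $X=0$. This only stationary point is the global minimizer, because $F\ge(4-s_1+s_2)^2/2\ge2$ with equality there.

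Start from $(0,1,0)$, with any positive weights that eventually exceed 2. The $\xi$- and $\zeta$-coordinates remain zero. Write the $\eta$-coordinates of the two copies in $z^t$ as $v_t\pm\omega_t$, and those in $x^t$ as $v_t\pm e_t$. Initially $v_0=1$ and $\omega_0=0$.

Suppose that $0<v_{t-1}\le1$ and $\omega_{t-1}\le0$. Minimizing (2) over the copies leaves

$$\frac{(v_{t-1}+\omega_{t-1}+s_1-2)^2+(v_{t-1}-\omega_{t-1}+s_2+2)^2}{1+2\gamma_t},$$

which is least at $(s_1,s_2)=(1,-1)$. Consequently

$$v_t=\frac{v_{t-1}}{1+2\gamma_t},\qquad \omega_t=\frac{2\gamma_t(\omega_{t-1}-1)}{1+2\gamma_t},\qquad e_t=\omega_{t-1}-\omega_t.$$

The supposition is preserved, so these formulas hold for all $t$. Eventually $|\omega_t|\le(|\omega_{t-1}|+1)/2$, so (H2) holds with $R$ independent of the weights.

If $\sum\gamma_t<\infty$, then $e_t\to0$ and $v_t\to\prod_t(1+2\gamma_t)^{-1}>0$. **The run converges to a non-stationary point.** Geometric weights fall under this case and eventually exceed every threshold. Theorem 4.1 of [6] is therefore false, even if its threshold may depend on the run.

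If $\sum\gamma_t=\infty$, then $v_t\to0$, so convergence of the output to the minimizer requires $e_t\to0$. In that case both $\omega_t-\omega_{t-1}$ and $\omega_t+2\gamma_t=2\gamma_te_t$ tend to zero, and hence $\gamma_t-\gamma_{t-1}\to0$.

Together with our Theorem 4.1, this shows that for sufficiently large weights the run converges to the minimizer *if and only if* (H4) holds.

### 5.2. Saddle Points and Unbounded Runs

Use one block of four fixed calibrated cameras. The two cameras $[\,I\mid(\pm1,0,0)^T]$ have measurements $(\pm2,0)$, and the two cameras $[\,I\mid(\pm2,0,1)^T]$ have measurements $(\mp1,0)$. On the feasible region $\zeta>0$,

$$F=10+2(\xi^2+\eta^2)\Big(\frac1{\zeta^2}+\frac1{(\zeta+1)^2}\Big)+h(\zeta),\qquad h(\zeta)=2\Big(\frac{\zeta-1}{\zeta^2+\zeta}\Big)^2.$$

The only local minimizer is $(0,0,1)$. The only other stationary point is the saddle $(0,0,\zeta_*)$, where $\zeta_*=1+\sqrt2$. On $[1,\infty)$ we have $0\le h<1/2$ and $h''$ is bounded. Also $h'<0$ beyond $\zeta_*$.

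Take a constant weight $\rho=1/\gamma>\max\{1,\sup_{[1,\infty)}|h''|\}$. With one block, $z^t=x^t$. A step from $(0,0,\zeta)$ with $\zeta\ge\zeta_*$ leads to a point $(0,0,\zeta^+)$ with $\frac\rho2(\zeta^+-\zeta)^2\le h(\zeta)<\frac12$. Thus $\zeta^+>1$, and

$$\zeta^++\gamma h'(\zeta^+)=\zeta.$$

The left side is strictly increasing on $[1,\infty)$ and fixes $\zeta_*$.

A run started at the saddle therefore stays there. It satisfies (H1)–(H4) for all large $\rho$, so uniqueness of the local minimizer cannot replace the hypothesis of part (ii).

A run started on the axis beyond the saddle has strictly increasing $\zeta$. It tends to infinity, since a finite limit would be a zero of $h'$. Boundedness thus does not follow from a depth bound, a unique local minimizer and a large constant weight.

### 5.3. Degenerate Cameras

Take three affine cameras of depth 1, one per block. The first projects $X$ to $(\xi,\eta)-\tau$, where $\tau$ ranges over the arc $\Gamma=\{\|\tau\|=5,\ \tau_1\ge-4\}$. The other two are fixed and project $X$ to $(\xi,\eta)$ and $(\eta,\zeta)$. With measurements $(0,0)$, $(2,0)$ and $(0,0)$,

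$$F=\|(\xi,\eta)-\tau\|^2+(\xi-2)^2+2\eta^2+\zeta^2.$$

Solving $\nabla_XF=0$ leaves $\frac12(\tau_1-2)^2+\frac23(25-\tau_1^2)$. Its derivative in $\tau_1$ is $-2-\tau_1/3<0$. So the only stationary point is the global minimizer, which has $\tau=(5,0)$.

Start from $(-1,0,0)$ with a small constant $\gamma$, and put $\theta=2\gamma/(1+2\gamma)$. Step (2) selects a point of $\Gamma$ nearest to the $(\xi,\eta)$-coordinates of the first copy in $z$. When these are near $(-1,0)$, it selects the endpoint $(-4,3\sigma)$, where $\sigma$ is the sign of that $\eta$-coordinate. Either sign is allowed at zero. We show by induction that these coordinates stay within $O(\gamma)$ of $(-1,0)$ and that $\sigma$ alternates.

While $\tau_1=-4$, the $\xi$-coordinates of $z$ follow the Douglas-Rachford map of a convex quadratic and the indicator of a subspace. The Douglas-Rachford map of two closed proper convex functions is nonexpansive [10], and this one fixes $(-1+6\gamma,-1-6\gamma,-1)$. So each $\xi$-coordinate stays within $15\gamma$ of $-1$.

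Let $v$ be the mean of the $\eta$-coordinates of $z$, and let $v+\omega$ be the first of them. One step gives

$$v^+=(1-\theta)v+\theta\sigma,\qquad\omega^+=\theta(\omega-2\sigma).$$

Suppose that $\sigma v\in[-\theta,0]$ and $\sigma\omega\in[0,2\theta]$, as holds initially. Then $-\sigma v^+\in[-\theta,0]$ and $-\sigma\omega^+\in[2\theta(1-\theta),2\theta]$. Hence

$$0<\theta(1-2\theta)\le-\sigma(v^++\omega^+)\le2\theta.$$

The next sign is therefore $-\sigma$, and the induction continues.

So for every large constant weight, the first camera alternates between the endpoints of $\Gamma$, and no limit point is stationary. Hypotheses (H1), (H2) and (H4) hold, so (H3) cannot be omitted.

## 6. Conclusion

Large weights, a depth bound and a unique local minimizer do not ensure that consensus-based bundle adjustment finds that minimizer. Convergence to it does follow under (H1)–(H4) when there is no other stationary point. The proof reduces to one descent inequality, obtained by holding the disagreement between the copies fixed in the proximal subproblem. It assumes that this subproblem is solved exactly, and does not cover the early termination used in the implementation of [6].

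## References

[1] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

[2] F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

[3] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

[6] A. Eriksson, J. Bastian, T.-J. Chin, and M. Isaksson. A consensus-based framework for distributed bundle adjustment. In *CVPR*, pages 1754–1762, 2016.

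[7] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM Journal on Optimization*, 26(1), 2016. arXiv:1410.1390.

[8] G. Li and T. K. Pong. Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Mathematical Programming*, 159, 2016. arXiv:1409.8444.

[9] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas-Rachford and ADMM. arXiv:1606.02116, 2016.

[10] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6), 1979.

[11] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 2009.

[12] K. N. Ramamurthy, C.-C. Lin, A. Aravkin, S. Pankanti, and R. Viguier. Distributed bundle adjustment. In *ICCV Workshops*, 2017. arXiv:1708.07954.

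[13] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48, 1942.

[14] J. E. Spingarn. Partial inverse of a monotone operator. *Applied Mathematics and Optimization*, 10, 1983.

[15] A. Themelis and P. Patrinos. Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM Journal on Optimization*, 30(1), 2020. arXiv:1709.05747.

[16] R. Zhang, S. Zhu, T. Fang, and L. Quan. Distributed very large scale bundle adjustment by global camera consensus. In *ICCV*, 2017.
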